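# Optimal Conformal Contraction Tubes for Smooth Control-Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a conformal contraction tube can be made when the uncertainty depends nonlinearly on the control input and its predictor is a black box. The system has $m\ge2$ inputs and starts on a given reference with a fixed horizon. The uncertainty is matched and has $r\ge2$ bounded derivatives, and the predictor is exact but may be evaluated only $Q$ times. For precomputed compensation, the minimax radius certified by the supremum residual score has order $Q^{-r/m}$ if $r<m$ and $Q^{-r^2/(mr+r-m)}$ if $r>m$. At $r=m$ it is $1/Q$ up to a logarithmic factor. For feedback with inputs held for time $\Delta$ and $Q\ge1/\Delta$, a term $\Delta$ is added. The minimax tracking error is then smaller than the certified radius by a factor of order $\Delta$, up to the same logarithm. The upper bounds are deterministic and hold for smooth nominal systems with a full-rank input matrix. The lower bounds hold for randomized policies on one linear nominal system, once the derivative bound exceeds a constant.

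## I. Introduction

Cancelling an uncertainty that depends on the control input is difficult even when the uncertainty can be predicted perfectly. The cancelling input solves an implicit equation that changes as the system moves. Its solutions may be singular and may jump. We study the limit that this places on statistically certified tracking tubes.

A conventional remedy is to make the equation easy to solve. Shi et al. [2] constrain the Lipschitz constant of the learned model so that fixed-point iteration contracts. The conformal contraction framework of Wei, Ornik, and Tsukamoto [1] drops such restrictions. It evaluates an arbitrary predictor at the previous input, calibrates the supremum of the residual along a trajectory, and converts the quantile into a tube. Later work on conformal control treats Koopman embeddings [3], policy-induced distribution shift [4], and integral scores for online adaptation [5]. These results concern the validity of a calibrated margin. They leave open how small any policy can make it.

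For a frozen equation, the cost of black-box solution is known. A discrete Brouwer fixed point on an $m$-dimensional grid of side $n$ takes $\Theta(n^{m-1})$ queries [6]–[8], and the cost of limited adaptivity is also known [9]. With $r$ derivatives, such a grid resolves residuals of size $n^{-r}$. However, a solution of that accuracy can expire after time $n^{-r}$. Solving afresh then costs $n^{m-1+r}$ evaluations, while interpolating the whole time-varying equation costs $n^{m+1}$.

We show that the optimal cost is $n^\kappa$, up to a logarithm when $r=m$, where

$$\kappa=m+\max\{0,\;1-m/r\}.\tag{1}$$

To our knowledge, this exponent was not known for any $m,r\ge2$. Thus, for $r<m$, the entire trajectory costs only as much as $n$ frozen equations. For $r>m$ it costs polynomially more, because of Whitney's phenomenon [10] that a function can vary along a curve of critical points. The upper bound comes from a parity search that serves many times at once. For matched uncertainty and an exact predictor, we use these results to find the optimal tube of [1] and the optimal sampled-data tracking error.

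### Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. For a multi-index $\nu$, $|\nu|$ is its order. The integers $m,r\ge2$ are fixed. Positive constants $c,C$ may change between lines and never depend on $n$, $Q$, or $\Delta$. We fix a smooth nondecreasing function $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

## II. Preliminaries and Problem Formulation

### A. Conformal Contraction

Consider the system of [1] with matched uncertainty,

$$\dot x=f(x)+B(x)\big(u+g(x,u)\big),\qquad u\in\mathbb R^m,\quad t\in[0,1].\tag{2}$$

Let $\mathcal G_L$ be the set of smooth $g$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$.

**Assumption 1.** The maps $f,B$ and the nominal reference $(\bar x,\bar u)$ are smooth, $B(\bar x(t))$ has full column rank, and $x(0)=\bar x(0)$. The nominal feedback $u_c(x,t)$ is locally Lipschitz, with $u_c(\bar x(t),t)=\bar u(t)$.

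For any input signal, (2) reads $\dot x=f+Bu_c+R$. The residual $R$, the score $S$, and the tracking error $E$ are

$$R=B(x)\big(u+g(x,u)-u_c\big),\qquad S=\sup_t\|R(t)\|,\qquad E=\sup_t\|x(t)-\bar x(t)\|.$$

Suppose that $u_c$ is the contracting feedback of [1] for a metric $M\preceq\overline mI$ with rate $\lambda$. Let $\hat s$ be the conformal quantile, at miscoverage level $\alpha$, of the scores of exchangeable runs. The tube of [1, Theorem 1 and Corollary 1] has Riemannian radius

$$\sqrt{\overline m}\,\hat s/\lambda.\tag{3}$$

Its derivation uses the input only through $R$. For a fixed metric and rate, minimizing the tube therefore means minimizing $S$.

### B. Discrete Fixed Points

We use the classical parity arguments of simplicial fixed-point methods [11], [12]. Give a cubical grid on $I\times[0,1]^m$, where $I$ is a time interval, Kuhn's triangulation. Suppose each vertex $(t,u)$ carries bits $b_1,\dots,b_m$, with $b_i=0$ if $u_i=0$ and $b_i=1$ if $u_i=1$. Its *label* is the least $i$ with $b_i=1$, or $m+1$ if there is none.

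A *door* is an $m$-simplex carrying all $m+1$ labels. For a grid cube $K\subseteq[0,1]^m$ and a grid time $t$, let $\deg_K(t)$ be the parity of the number of doors in $\{t\}\times K$.

**Lemma 1.** The labels on $\{t\}\times\partial K$ determine $\deg_K(t)$, and $\deg_{[0,1]^m}(t)=1$. Modulo 2, $\deg_K(t)+\deg_K(t')$ equals the number of doors in $[t,t']\times\partial K$.

*Proof.* An $m$-simplex is a door exactly when it has an odd number of facets labeled $\{2,\dots,m+1\}$. Hence $\deg_K(t)$ is the parity of such facets in $\{t\}\times\partial K$. For the unit cube they all lie in $u_1=0$, and induction on $m$ gives parity 1. Finally, an $(m+1)$-simplex has zero or two doors among its facets. Sum this count over $[t,t']\times K$. ∎

A map $w:\{1,\dots,n\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ is a *Brouwer function* if $z+w(z)$ always lies in the grid and $|w(z)-w(z')|\le1$ whenever $|z-z'|\le1$. Every such map has a zero.

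**Lemma 2 (Chen and Teng).** There is $c_0=c_0(m)>0$ such that, for all large $n$, any randomized algorithm that always finds a zero makes at least $c_0n^{m-1}$ expected queries on some Brouwer function.

*Proof.* See [8, Theorem 2.2]. ∎

### C. Problem Formulation

A policy with *budget* $Q$ knows the nominal system, the reference, and $L$. It may evaluate $g$ exactly at $Q$ adaptively chosen points. Randomization and all other computation are free. We consider two classes.

1. A *precomputed* policy uses its evaluations to choose a signal $v$ before the run, and applies $u=u_c(x,t)-\bar u(t)+v(t)$.
2. A *sampled* policy reads the state at multiples of $\Delta$, where $1/\Delta\in\mathbb N$, and holds the input between readings. It may evaluate $g$ before or during the run, and may use all past information.

The digital implementation of the policy of [1] is a sampled policy with $Q=1/\Delta$.

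**Problem.** Find the smallest $S$ that each class can guarantee over $\mathcal G_L$, and the smallest $E$ that sampled policies can guarantee.

Exact cancellation along the reference requires $u+g(\bar x(t),u)-\bar u(t)=0$. We normalize this equation as follows. Let $\mathcal F$ consist of the $C^r$ maps $F:[0,1]\times\mathbb R^m\to\mathbb R^m$ with $|\partial^\nu F|\le1$ for $1\le|\nu|\le r$ and

$$F_i\le0\ \text{ if } u_i\le0,\qquad F_i\ge0\ \text{ if } u_i\ge1.$$

The task is to find a signal $v$ for which $\sup_t|F(t,v(t))|$ is small.

## III. Input Design and Worst-Case Uncertainty

### A. Fast and Slow Zeros

Let $F\in\mathcal F$, let $n\ge2$ be a power of two, and put $h=1/n$. Divide time into $n$ *windows* of length $h$. The following objects are defined separately for each window $I$.

A *cube* is a dyadic subcube of $[0,1]^m$ of side at least $h$. A *cell* is a cube of side $h$, and a *face* is a facet of a cell. For dyadic $\rho\in[h,1]$, define $F^\rho$ on each $I\times K$, with $K$ of side $\rho$, by tensor Lagrange interpolation of degree $r$ at equally spaced nodes including the endpoints. Each piece costs $C$ evaluations, and the pieces agree on common boundaries. Taylor's theorem gives $|F-F^\rho|\le C\rho^r$.

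Apply Section II-B to the grid of mesh $h^r$. When $0<u_i<1$, set $b_i=1$ exactly if $F^h_i>0$. A vertex labeled $i\le m$ has $F_i\ge-Ch^r$, and a vertex labeled $m+1$ has $F_i\le Ch^r$ for every $i$. Thus $|F|\le Ch^r$ on every door.

The $n^{r-1}$ grid times of $I$, excluding its right endpoint, form the *block* $J_0$ of depth 0. Repeated halving gives $2^j$ blocks of depth $j$. The convex hull $[J]$ of a block of depth $j$ has length at most $h2^{-j}$.

Put $\rho_j=2^{\lfloor j/r\rfloor}h$ and $a_j=a2^jh^r$. Choose the constant $a\ge1$ so that $|F-F^{\rho_j}|\le a_j$ for all $j$, and $|F|\le a_0$ on doors.

**Definition 1 (Visible face).** Every face is 0-visible. For $j\ge1$, a face $\phi$ is *$j$-visible* if

$$\min_{I\times\phi}|F^{\rho_j}|\le2a_j\quad\text{and}\quad\max_{I\times\phi}|F^{\rho_j}|\ge7a_j.$$

We show that doors on invisible faces give inputs that stay accurate for a long time, and that visible faces are rare. For a component $w$ of $F$ restricted to the $m$-dimensional cube $I\times\phi$, Taylor's theorem and equivalence of norms on polynomials give

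$$h^{|\nu|}\max|\partial^\nu w|\le C(\max|w|+h^r),\qquad|\nu|\le r.\tag{4}$$

**Lemma 3.** Let $J$ have depth at least $j$, and suppose $\phi$ is not $j$-visible. If $(t,u)$ is a vertex of a door in $[J]\times\phi$, then $|F(t',u)|\le Ch^r$ for all $t'\in J$.

*Proof.* The door gives $\min|F^{\rho_j}|\le2a_j$. Invisibility therefore gives $\max|F|\le8a_j$ on $I\times\phi$. By (4), $|\partial_tF|\le C2^jh^{r-1}$ there, while $|t-t'|\le h2^{-j}$. ∎

The next estimate is in the spirit of Yomdin's quantitative Sard theorem [13].

**Lemma 4.** A fixed grid hyperplane of the input cube contains at most $Cn^m2^{-j/(r-1)}$ $j$-visible faces, counted over all windows.

*Proof.* The case $j=0$ is immediate. Let $j\ge1$, and identify the product of the time axis and the hyperplane with $[0,1]^m$.

On a visible $I\times\phi$, some component $w$ has $\min|w|\le3a_j$ and $\max|w|\ge6a_j$. Choose an integer $l\ge0$ such that $A=12\cdot2^la_j$ satisfies $A/2\le\max|w|\le A$. The oscillation of $w$ is at least $A/4$, so some $|\partial_kw|$ reaches $A/(4mh)$. By (4), its second derivatives are at most $CA/h^2$. Hence a subset of $I\times\phi$ of volume at least $ch^m$ lies in

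$$X=\{|w|\le A,\ |\partial_kw|\ge\eta\}\subseteq[0,1]^m,\qquad\eta=A/(8mh).$$

If $X$ is nonempty, then $\eta\le1$. Cut each line in direction $k$ into at most $2/\tau$ intervals of length at most $\tau=(\eta/4)^{1/(r-1)}$. On each interval, $\partial_kw$ is within $\eta/4$ of a polynomial $q$ of degree at most $r-2$. The set $\{|q|\ge3\eta/4\}$ contains the trace of $X$ and has at most $2r$ components. On each component $|\partial_kw|\ge\eta/2$, so $X$ occupies length at most $4A/\eta=32mh$.

By Fubini's theorem, $\operatorname{vol}X\le Ch/\tau\le C2^{-(j+l)/(r-1)}$. Divide by $ch^m$ and sum over $l$, $k$, and the components of $F$. ∎

### B. A Simultaneous Parity Search

Initially every time in $J_0$ is *open*. We *close* a time $t$ by recording an input $u$ with $|F(t,u)|\le Ch^r$. This input comes either from a door at time $t$ or from Lemma 3.

Ordinary subdivision follows a cube of odd degree. The difficulty is that different times may follow different cubes. Whenever two groups of times disagree, we will close one group by searching only visible faces.

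Let $\chi_{j,K}(t)$ be the parity of the doors in $[\min I,t]\times\phi$, summed over the $j$-visible faces $\phi\subseteq\partial K$. Interior faces cancel, so

$$\chi_{j,K}=\sum_{K'\text{ child of }K}\chi_{j,K'}\pmod2.\tag{5}$$

To *scan $K$ at depth $j$*, compute $F^{\rho_j}$ on $I\times\partial K$, and then compute $F^h$ over the $j$-visible faces of $\partial K$. This determines $\chi_{j,K}$. All evaluations are stored and reused.

Let $J$ have depth $i$ and halves $J_-,J_+$, both containing open times. A cube $K$ *separates* $J$ if $\chi_{i,K}(t)\ne\chi_{i,K}(t')$ for all open $t\in J_-$ and $t'\in J_+$.

The procedure $\mathrm{Unify}(J,j,K)$ takes a block $J$ of depth $i\ge j$ and a cube $K$ already scanned at depth $j$.

1. If $J$ is a singleton, return. Otherwise call $\mathrm{Unify}(J_\pm,j,K)$. If $\chi_{j,K}$ is now constant on the open times of $J$, return.
2. Scan $K$ at depth $i$. If a door in $[J]\times\partial K$ lies over a face visible at exactly one of the depths $i,j$, close all of $J$ by Lemma 3 and return. Otherwise set $K^*=K$.
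3. While $K^*$ is not a cell, do the following. Scan each child $K'$ at depth $i$ and call $\mathrm{Unify}(J_\pm,i,K')$. If a half of $J$ has no open times, return. Otherwise replace $K^*$ by a child that separates $J$.
4. Compute $F^h$ on $I\times K^*$. If a door in $[J]\times\partial K^*$ lies over a face that is not $i$-visible, close all of $J$ by Lemma 3. Otherwise close each $t\in J$ for which $\{t\}\times K^*$ contains a door.

We call Steps 2–4 a *search of $J$*.

**Lemma 5.** The procedure is well defined and ends with $\chi_{j,K}$ constant on the open times of $J$. Over any sequence of calls, each block is searched at most once.

*Proof.* Induct on the size of $J$. Closing times preserves constancy on open times. If Step 2 is reached, both halves contain open times, and $\chi_{j,K}$ takes opposite constant values on them. Unless Step 2 closes $J$, the functions $\chi_{i,K}$ and $\chi_{j,K}$ differ by a constant on $J$. Thus $K$ separates $J$.

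After the calls in Step 3, each $\chi_{i,K'}$ is constant on the open times of each half. If both halves still have open times, (5) shows that some child separates $J$.

Consider the second case of Step 4. By Lemma 1, $\deg_{K^*}$ and $\chi_{i,K^*}$ differ by a constant on $J$. Hence $\deg_{K^*}=1$ at every open time of one half, and those times are all closed.

Every search therefore closes an entire half of $J$. This proves constancy on $J$, and all later calls on $J$ stop at Step 1. During a search, only proper sub-blocks are called. ∎

**Lemma 6.** A deterministic algorithm finds a piecewise constant $v:[0,1]\to[0,1]^m$ with $\sup_t|F(t,v(t))|\le Cn^{-r}$. It uses at most $Cn^\kappa$ evaluations if $r\ne m$, and at most $Cn^m\log n$ if $r=m$.

*Proof.* In each window, start with $K=[0,1]^m$ and maintain $\deg_K=1$ at all open times. Scan each child $K'$ at depth 0 and call $\mathrm{Unify}(J_0,0,K')$. By Lemmas 1 and 5, each $\deg_{K'}$ is then known and constant on the open times. If open times remain, move to a child of degree 1.

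On reaching a cell, compute $F^h$ there and close all remaining times. Hold each recorded input until the next grid time. This gives the stated accuracy.

For the cost, count this descent as one more search of depth 0. Fix a depth $j$ and put

$$P=2^j,\qquad V=n^mP^{-1/(r-1)},\qquad\mu(s)=\min\{Ps^{m-1},\,V/s\},\quad s=1,2,4,\dots$$

By Lemma 5, each window has at most $2P$ searches of depth $j$. Each search itself scans at most $2^m$ cubes of each size. Their evaluations fall into three groups.

*Fine interpolation on faces.* The scanned cubes of side $sh$ have at most $CnPs^{m-1}$ boundary faces over all windows. These faces lie in at most $Cn/s$ fixed hyperplanes. By Lemma 4, those hyperplanes contain at most $CnV/s$ visible faces over all windows. The cost is at most $Cn\mu(s)$.

*Coarse interpolation.* Since $m/r\ge1/(r-1)$, we have $\rho_j^{-m}\le Cn^mP^{-m/r}\le CV$. A scanned cube of side $s\rho_j$ needs $Cs^{m-1}$ coarse pieces. All cubes of that side together need at most $C\rho_j^{-m}/s$ pieces per window. The cost is again at most $Cn\mu(s)$. The cubes of side less than $\rho_j$ in one search lie in a single cube of side $\rho_j$, so they add at most $Cn\mu(1)$.

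*Final cells.* Each search has at most one final cell. That cell has a $j$-visible face, because it separates its block or because $j=0$. By Lemma 4, the cost is at most $Cn\mu(1)$.

Splitting the geometric sum at $s=(V/P)^{1/m}$ bounds the cost of depth $j$ by

$$Cn\sum_s\mu(s)\le C\min\Big\{n^mP^{\frac{r-m}{m(r-1)}},\ \ n^{m+1}P^{-\frac1{r-1}}\Big\}.$$

If $r<m$, the first bound sums over depths to $Cn^m$. If $r=m$, it sums to $Cn^m\log n$. If $r>m$, the first bound increases geometrically and the second decreases geometrically. They meet at $P=n^{m(r-1)/r}$, where both equal $n^{m+1-m/r}$. ∎

### C. Uncertainties That Are Hard to Cancel

For $r>m$, we build a function that rises by about $n^m$ inside a box of side $n$, although its gradient is bounded near the solution set of $m-1$ other equations. This is a finite analogue of Whitney's example [10]. The other equations have the form used in the mountain-climbing problem [14].

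Given functions $\theta_1,\dots,\theta_m$ of one variable, write

$$\operatorname{sp}(u)=\max_{i,l}|\theta_i(u_i)-\theta_l(u_l)|,\qquad Z=\{u:\operatorname{sp}(u)<4\}.$$

**Lemma 7.** Let $r>m$ and $N=3^k$. There are lengths $\ell_i\le CN^{1/m}$, a number $H>0$, and smooth maps $\theta_i:\mathbb R\to[-H,H]$ and $\psi:\mathbb R^m\to[0,N]$ with the following properties. The constant $C$ depends only on $m,r$.

- **(W1)** We have $\theta_i=-H$ on $(-\infty,0]$ and $\theta_i=H$ on $[\ell_i,\infty)$. On each of these half-lines, $\psi$ is independent of $u_i$. Also, $\psi(0)=0$ and $\psi(\ell_1,\dots,\ell_m)=N$.
- **(W2)** We have $|\theta_i^{(l)}|\le1$ for $1\le l\le r$, and $|\partial^\nu\psi|\le N^{1-|\nu|/r}$ for $|\nu|\le r$.
- **(W3)** We have $|\nabla\psi|\le1$ on $Z$.

*Proof.* For $N=1$, take $\theta_i(y)=2\omega(y/C)-1$ and $\psi(u)=\omega(u_1/C)$ with $C$ large. We pass from $N$ to $3N$ by two operations.

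*Padding.* To pad by height $A$ and width $\gamma$, replace every $\theta_i$ by

$$\theta_i(y)+A\,\omega\big((y-\ell_i)/\gamma\big)-A\,\omega(-y/\gamma).\tag{6}$$

Keep $\psi$, and translate the enlarged box to start at the origin. The old functions are the new ones clipped to $[-H,H]$, so padding cannot decrease $\operatorname{sp}$.

Take $A=4$ and a large constant $\gamma$. Then (W1)–(W3) persist, and we also obtain:

- **(W4)** On $Z$, we have $\psi=0$ if some $u_i\le0$, and $\psi=N$ if some $u_i\ge\ell_i$.

Indeed, suppose one new $\theta_i$ equals $-H-4$ at a point of $Z$. Then all of them are below $-H$, so every coordinate lies on its old lower half-line and $\psi=0$. The upper case is symmetric.

*Tripling.* Choose a coordinate $y=u_i$, write $\ell=\ell_i$, and put $\gamma=CN^{1/r}$. Replace the argument $y$ of $\theta_i$ and $\psi$ by

$$\begin{cases}y,&y<\ell+\gamma,\\ 2\ell+\gamma-y,&\ell<y<2\ell+2\gamma,\\ y-2\ell-2\gamma,&y>2\ell+\gamma.\end{cases}$$

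Call the two overlaps *gaps*. By (W1), the resulting functions agree on each gap and are independent of $y$ there. They define a smooth new $\theta_i$ and a smooth function $\psi^*$. The new side length is $3\ell+2\gamma$.

Let $\beta_1=1-2\omega((y-\ell)/\gamma)$ and $\beta_2=2\omega((y-2\ell-\gamma)/\gamma)-1$. Choose the constant in $\gamma$ so that their derivatives of order $l\le r$ are at most $N^{-l/r}$ in magnitude. Define

$$\psi_{\rm new}=\begin{cases}N+\beta_1(y)(\psi^*-N),&y\le2\ell+\gamma,\\ 2N+\beta_2(y)\psi^*,&y\ge\ell+\gamma.\end{cases}$$

Both expressions equal $2N-\psi^*$ on their common domain. Thus $\psi_{\rm new}$ is smooth, takes values in $[0,3N]$, and satisfies (W1).

Outside the gaps, its derivatives are those of $\psi$ up to sign. In a gap, $\psi^*$ is independent of $y$, so the product rule has only one term. For $1\le|\nu|\le r$, this gives

$$|\partial^\nu\psi_{\rm new}|\le N^{-\nu_i/r}\,N^{1-(|\nu|-\nu_i)/r}=N^{1-|\nu|/r}.$$

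This proves (W2). By (W4), $\psi_{\rm new}$ is constant on the open part of the new $Z$ inside each gap. This proves (W3).

Finally, cycle through the coordinates when tripling. Step $l$ adds length at most $C3^{l/r}$, which later steps multiply by at most $3^{1+(k-l)/m}$. Since $r>m$,

$$\ell_i\le C3^{k/m}\sum_{l\ge0}3^{l(1/r-1/m)}\le CN^{1/m}.\qquad∎$$

Let $\varphi(y)=\omega(y+1)-\omega(y)$ and $\Phi(t,u)=\varphi(t)\prod_i\varphi(u_i)$. The integer translates of $\Phi$ form a partition of unity. Call a node $z\in\mathbb Z^{m+1}$ *active* at a point if its weight there is positive. Active nodes are at distance less than 1 from the point, so there are at most $2^{m+1}$ of them. Put $\delta=2^{-m-1}$.

**Lemma 8.** For each $p\in(0,1)$ there is $c_p>0$ with the following property. For all large $n$, there are a known smooth map $G^0$ and random coefficients $\xi_z\in\mathbb R^m$ such that

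$$G=G^0+\sum_{z\in\mathbb Z^{m+1}}\Phi(\,\cdot-z)\,\xi_z$$

satisfies:

1. $|\partial^\nu G|\le Cn^{r-|\nu|}$ for $0\le|\nu|\le r$, where $C=C(m,r)$.
2. $G_i\le0$ if $u_i\le0$, and $G_i\ge0$ if $u_i\ge n$.
3. Any algorithm reading at most $c_pn^\kappa$ coefficients has probability at most $p$ of returning $v:[0,n]\to\mathbb R^m$ with $\sup_t|G(t,v(t))|<\delta$.

*Proof for $r\le m$.* Put $q=\lfloor c_0pn^{m-1}/4\rfloor$. No randomized $q$-query algorithm finds a zero of every Brouwer function with probability at least $p/2$. Otherwise, repetition with verification would use at most $2(q+1)/p$ expected queries, contradicting Lemma 2. By the minimax theorem, there is a distribution on Brouwer functions under which every $q$-query algorithm succeeds with probability at most $p/2$.

Draw $w_k$, $k\in\mathbb Z$, independently from this distribution. Set $G^0=0$ and $\xi_{(k,z)}=-w_k(\bar z)$, where $\bar z$ is $z$ clipped to $\{1,\dots,n\}^m$. Property 1 is immediate, and Property 2 follows because $z+w_k(z)$ stays in the grid.

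At an integer time $k$, no two active coefficients are opposite unit vectors, so there is no cancellation. If $|G(k,u)|<\delta$, the node of largest weight therefore gives a zero of $w_k$.

Suppose an algorithm reads at most $pqn/2$ coefficients. For some $k\in\{1,\dots,n\}$, it reads at most $pq/2$ coefficients with time index $k$ in expectation. Plant a given random instance at that index, simulate the others, and abort before making more than $q$ queries to the planted instance. Markov's inequality bounds the probability of aborting by $p/2$. The original success probability is therefore at most $p$.

*Proof for $r>m$.* Let $N$ be the largest power of 3 not exceeding $cn^m$. Take the functions of Lemma 7, and pad them by height $mN$ and width $N^{1/r}$ to obtain functions $\Theta_i$. For small $c$, the padded box fits in $[0,n]^m$. Translate all functions accordingly, and continue to define $H$, $\operatorname{sp}$, and $Z$ using the unpadded $\theta_i$. Set

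$$\varsigma(t)=\frac N2+\Big(\frac N2-1\Big)\cos(tN^{-1/r}),\qquad G^0_i=\Theta_i(u_i)-\frac1m\sum_l\Theta_l(u_l)+\psi(u)-\varsigma(t).$$

Let $\xi_z=\pm(1,\dots,1)$, with independent fair signs. By (W1) and (W2), $H\le\ell_i$. Hence the derivatives of $G$ of order $l\le r$ are at most $CN^{1-l/r}\le Cn^{r-l}$, proving Property 1.

For Property 2, note that $1\le\varsigma\le N-1$ and that the random term has magnitude at most 1. If $u_i\le0$, then $\Theta_i=-H-mN$ is minimal. There are two cases.

- If all $\Theta_l<-H$, then $\psi=0$, so $G_i\le-\varsigma+1\le0$.
- Otherwise $\Theta_i-\frac1m\sum_l\Theta_l\le-N$, so $G_i\le-N+N-\varsigma+1\le0$.

The case $u_i\ge n$ is symmetric.

For Property 3, consider the decreasing half of each full period of $\varsigma$ in $[0,n]$. Call a time in such a half a *test* if $\varsigma$ is a multiple of $2m+4$ at that time. The number of tests satisfies

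$$W\ge cN\cdot nN^{-1/r}\ge cn^{m+1-m/r}.$$

Taking differences and the mean of the components of $G$ shows that $|G(t,u)|<\delta$ implies

$$\operatorname{sp}(u)<1,\qquad|\psi(u)-\varsigma(t)|<2.\tag{7}$$

These conditions do not involve the random signs.

We claim that points satisfying (7) at different tests share no active node. If they did, then $|t-t'|<2$ and $|u-u'|<2$. Since $\operatorname{sp}$ is 2-Lipschitz, the segment from $u$ to $u'$ would lie in $Z$. Property (W3) would give $|\psi(u)-\psi(u')|\le2m$, and hence $|\varsigma(t)-\varsigma(t')|<2m+4$. This is impossible within one period. Tests in different periods are at least $\pi N^{1/r}>2$ apart, which proves the claim.

Now let an algorithm read at most $W/2$ coefficients, and condition on its coins and answers. If its output violates (7) at a test, it fails. Otherwise, choose at each test an active node of weight at least $\delta$. By the claim, at least $W/2$ of these nodes are unread, and each affects only its own test.

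Condition also on all other coefficients. Flipping one of the remaining signs changes $G_1$ at its test by at least $2\delta$, so at most one sign passes that test. The success probability is at most $2^{-W/2}$, which is less than $p$ for large $n$. ∎

## IV. Limits of Conformal Contraction

### A. Optimal Cancellation

The constructions of Section III give our main result.

**Theorem 1.** Let $m,r\ge2$, and let $\kappa$ be given by (1). Define

$$\varepsilon_Q=Q^{-r/\kappa},\qquad\bar\varepsilon_Q=\begin{cases}\varepsilon_Q,&r\ne m,\\ \varepsilon_Q\log Q,&r=m.\end{cases}$$

Fix $p\in(0,1)$. The following hold for all large $Q$, with $c$ depending on $p$.

1. A deterministic algorithm with $Q$ evaluations achieves $\sup_t|F(t,v(t))|\le C\bar\varepsilon_Q$ for every $F\in\mathcal F$.
2. For every randomized algorithm with $Q$ evaluations, there is a smooth $F\in\mathcal F$ for which $\sup_t|F(t,v(t))|\ge c\varepsilon_Q$ with probability at least $1-p$.

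*Proof.* Part 1 is Lemma 6 with the largest affordable $n$. For Part 2, take $G$ from Lemma 8 and set

$$F(t,u)=c_1n^{-r}G(nt,nu).\tag{8}$$

Choose $c_1=c_1(m,r)\le1$ so that all derivatives of orders $0,\dots,r$ are bounded by 1. Then $F\in\mathcal F$, and an evaluation requires at most $2^{m+1}$ coefficients. Choose the least $n$ with $c_pn^\kappa\ge2^{m+3}Q$. The error is at least $c_1\delta n^{-r}\ge c\varepsilon_Q$ with probability at least $1-p$. Averaging over the coefficients gives a fixed $F$ with this property. ∎

### B. Optimal Scores and Tracking Errors

For the lower bounds we use the system

$$\dot x_0=-x_0,\qquad\dot y=-y+u+g(x,u),\qquad x=(x_0,y)\in\mathbb R^{1+m},\tag{9}$$

with $\bar x(t)=(e^{-t},0)$ and $\bar u=u_c=0$. It satisfies the contraction conditions of [1] with $M=I$ and $\lambda=1/2$, and its minimum-norm contracting feedback is zero.

**Theorem 2.** Let $m,r\ge2$ and $p\in(0,1)$. For all sufficiently large $Q$ and sufficiently small $\Delta$, the following hold.

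1. Under Assumption 1, there are deterministic policies with budget $Q$ such that, for every $g\in\mathcal G_L$,
$$\text{precomputed: } S\le C\bar\varepsilon_Q;\qquad\text{sampled: } S\le C(\Delta+\bar\varepsilon_Q),\quad E\le C\Delta(\Delta+\bar\varepsilon_Q).$$
The constants may depend on $L$, the nominal system and feedback, and the reference.

2. Consider (9) with $L\ge L_0(m,r)$. For every randomized policy with budget $Q$, there is $g\in\mathcal G_L$ such that, with probability at least $1-p$,
$$\text{precomputed: } S\ge c\varepsilon_Q;\qquad\text{sampled: } S\ge c(\Delta+\varepsilon_Q),\quad E\ge c\Delta(\Delta+\varepsilon_Q).$$
The sampled case assumes $Q\ge1/\Delta$.

*Proof.* We measure $S$ and $E$ in the maximum norm, which changes only constants. Write $e=x-\bar x$.

*Upper bounds.* For $|b|\le1$, consider

$$F^{(b)}(t,u)=u+g(\bar x(t),u)-\bar u(t)+b.$$

Its $i$th component has the sign of $u_i$, weakly, when $|u_i|\ge L+\max|\bar u|+1$. An affine change of $u$ and division by a constant put it in $\mathcal F$. Theorem 1 gives a bounded signal $v_b$ with $|F^{(b)}(t,v_b(t))|\le C\bar\varepsilon_Q$, using at most $Q/2^m$ evaluations.

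The precomputed policy uses $v=v_0$. While $|e|\le1$, we have $|R|\le C(\bar\varepsilon_Q+|e|)$ and $|\dot e|\le C|e|+|R|$. Grönwall's inequality gives $E,S\le C\bar\varepsilon_Q$.

The sampled policy uses a sign rule of sliding-mode type [15], with a small amplitude $\eta\le1$ to be chosen. It computes $v_{\eta\sigma}$ for all $\sigma\in\{\pm1\}^m$. Let $\pi=B(\bar x)^\dagger e$. At each sampling time $t_k$, choose $\sigma$ with $\sigma_i\pi_i(t_k)\ge0$ for all $i$, and hold $u=v_{\eta\sigma}(t_k)$.

Put $w=u+g(x,u)-\bar u$. While $|e|\le\Delta$,

$$w=-\eta\sigma+O(\Delta+\bar\varepsilon_Q),\qquad\dot e=B(\bar x)w+O(|e|),\qquad\dot\pi=w+O(|e|).$$

Thus $|\dot\pi+\eta\sigma|\le C_1(\Delta+\bar\varepsilon_Q)$, where $C_1$ is independent of $\eta$. Choose $\eta=C_1(\Delta+\bar\varepsilon_Q)$. Then $\sigma_i\dot\pi_i\in[-2\eta,0]$, and induction over sampling intervals gives $|\pi|\le2\eta\Delta$.

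The remaining component $e-B(\bar x)\pi$ has derivative $O(|e|)$. Grönwall's inequality gives $|e|\le C\eta\Delta$. This is less than $\Delta$ when $\eta$ is small, so the estimates hold throughout $[0,1]$. They also give $|R|\le C\eta$.

*Lower bounds.* Fix a smooth compactly supported function $T$ with $T(x_0)=-\log x_0$ on $[e^{-1},1]$. Take $F$ from (8), with the same $n$, and define

$$D_i(u)=u_i\big(\omega(u_i-1)+\omega(-u_i)\big),\qquad g(x,u)=F(T(x_0),u)+D(u)-u.$$

Since $D_i=u_i$ for $u_i\notin[-1,2]$, we have $g\in\mathcal G_{L_0}$ for some $L_0(m,r)$. The component $D_i$ vanishes for $u_i\in[0,1]$ and elsewhere agrees weakly in sign with $F_i$. Hence, along any run,

$$|R(t)|=|F(t,u(t))+D(u(t))|\ge|F(t,u(t))|.$$

Put $S_*=c_1\delta n^{-r}\ge c\varepsilon_Q$. For a precomputed policy, Lemma 8 gives $S\ge S_*$ with probability at least $1-p$.

For a sampled policy, first suppose $S_*\ge2\Delta$. Then $\Delta\le1/n$, so the state evolution over one held input is determined by at most $3\cdot2^m$ coefficients. Since $1/\Delta\le Q$, all evaluations and state readings can be simulated with at most $2^{m+3}Q$ coefficients. Lemma 8 again gives $S\ge S_*$ with probability at least $1-p$. In both classes, averaging gives a fixed $g$.

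Within a sampling interval, $R$ is 1-Lipschitz in time. Integrating (9) over that interval gives

$$\Delta|R(t)|\le2E+\Delta E+\Delta^2.$$

Therefore $S\ge S_*$ implies $E\ge\Delta S_*/6$, as required.

If instead $S_*<2\Delta$, take $g=T(x_0)e_1$, enlarging $L_0$ if needed. On the first interval, $\dot y_1+y_1=u_1+t$ with $u_1$ constant. Hence $S\ge\Delta/2$, and

$$\big|y_1(\Delta)-2y_1(\Delta/2)+y_1(0)-\Delta^2/4\big|\le\Delta E.$$

This gives $E\ge\Delta^2/20$ and completes the proof. ∎

### C. Consequences for Calibrated Tubes

**Corollary 1.** On the instance in Part 2 of Theorem 2, any random threshold $\hat s$ with $\Pr[S\le\hat s]\ge1-\alpha$ is at least the stated lower bound for $S$ with probability at least $1-\alpha-p$. The same holds for a radius covering $E$ in the sampled case. Conversely, if Part 1 applies to all calibration runs with a common constant, then every finite conformal quantile satisfies the corresponding upper bound.

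*Proof.* Intersect the coverage event with the event in Theorem 2. For the converse, a finite conformal quantile is one of the calibration scores. ∎

Thus additional calibration runs cannot improve these rates for a fixed policy. For sampled policies with $Q\ge1/\Delta$, calibrating $E$ directly improves the minimax order of (3) by a factor $\Delta$. No other calibration does better, apart from the logarithm at $r=m$.

## V. Analytical Examples

### A. Delayed-Input Cancellation

On (9), choose $g$ equal to $u-e_1$ for $|u|\le1$. With an exact predictor, the policy of [1] is $u(t)=-g(x(t),u(t-\Delta))$, with the delayed input initially zero. Its inputs alternate between $e_1$ and $0$, so $S=1$ for every $\Delta$. Its certified tube does not shrink as sampling becomes faster.

With the same total budget $Q=1/\Delta$, Theorem 2 gives the following minimax orders over $\mathcal G_L$ for $L\ge L_0$.

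| Smoothness | Certified radius (3) | Tracking error |
|---|---|---|
| $2\le r<m$ | $\Delta^{r/m}$ | $\Delta^{1+r/m}$ |
| $r=m$ | $\Delta$, up to a logarithm | $\Delta^2$, up to a logarithm |
| $r>m$ | $\Delta$ | $\Delta^2$ |

### B. Two Inputs and Three Derivatives

For $m=2$ and $r=3$, interpolating the predictor along the reference and then solving gives a precomputed score of order $Q^{-1}$. Placing an independent Brouwer instance in each window gives a lower bound of order $Q^{-3/2}$. Neither is sharp: the optimal order is $Q^{-9/7}$.

## VI. Conclusion

For matched uncertainty with $m,r\ge2$ and an exact black-box predictor, we found the optimal polynomial rate at which conformal contraction tubes shrink with the evaluation budget. The rate changes form when the smoothness reaches the number of inputs. Below this threshold the obstruction is the search for a Brouwer fixed point. Above it, a solution can move through more cells than that search would inspect.

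A logarithmic gap remains at $r=m$, and the sampled lower bound is proved only for $Q\ge1/\Delta$. The upper bounds count evaluations rather than arithmetic operations, and they allow inputs to jump. Actuator rate limits and unmatched uncertainty require further work.
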